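\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\begin{trivlist}\item{\bf Proof:}}{\hfill QED\end{trivlist}}
\newcommand{\B}{\mathcal B}
\newcommand{\UCL}{\mathsf{UCL}}
\newcommand{\RCOF}{\mathsf{RCOF}}
\newcommand{\maj}{\mathsf M_3}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Os}{O^*}
\newcommand{\ZZ}{\mathbb Z}

\begin{document}

\title{Computable thresholds and undecidable universality\\ for formulas with unreliable Boolean gates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two problems are studied for formulas over a finite library of Boolean gates, where every gate is correct independently with the same probability $\nu$. The first asks for the value of $\nu$ above which all Boolean functions can be computed with a fixed gap between acceptance probabilities. For every library containing a non-monotone gate, this threshold is shown to exist and to be computable to any precision by linear programming. The second asks, given a library and a rational $\nu$, whether all Boolean functions can be computed with a fixed success rate greater than $1/2$. This problem is proved undecidable, already for libraries of five gates of unrestricted arity. It is also undecidable whether $\nu$ equals the threshold.
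\end{abstract}

\section{Introduction}

Von Neumann~\cite{neu} asked when unreliable gates can be assembled into reliable circuits. The logic $\UCL$ of~\cite{ucl} formalizes reasoning about such circuits when every gate has a single fan-out, that is, about formulas. Rasga, Sernadas, Mateus and Sernadas~\cite{rsms} gave algorithms that find the reliability rates at which a \emph{given} formula attains a given success rate. Their algorithms reduce the question to the decidable theory $\RCOF$ of real closed ordered fields.

In von Neumann's question the formula is not given. A designer has a library of gates and wants to know at which rates \emph{every} Boolean function has a reliable formula. Following the first upper bound on the tolerable noise by Pippenger~\cite{pip}, exact answers were obtained for particular libraries: all ternary gates~\cite{hw}, all gates of an odd arity~\cite{es}, the NAND gate~\cite{ep} and all binary gates~\cite{ung}. Each answer is an explicit algebraic number, found by a separate argument. For a general library even the existence of a threshold needs a proof, because improving the gates can destroy a construction (see~\cite{ung2} for this effect when the rates are not uniform). In this paper we ask whether the algorithmic program of~\cite{rsms} extends from formulas to libraries. We show that it does approximately, and that it cannot do so exactly.

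The threshold approximation problem asks for the critical rate of a library. We prove that each finite library $\B$ with a non-monotone gate has a threshold $\nu_\B$. Above it all functions can be computed with a fixed gap between acceptance probabilities, which is the notion of reliability used in~\cite{ung}, and below it they cannot. If $\B$ contains negation and ternary majority, the gap can be replaced by a fixed success rate greater than $\frac12$. An algorithm approximates $\nu_\B$ in time polynomial in the inverse of the error, for fixed maximum arity (Theorems~\ref{th:threshold} and~\ref{th:alg}).

The universality problem asks whether a library computes all functions reliably at a given rational rate. Our main result is that this problem is undecidable (Theorem~\ref{th:main} and Corollary~\ref{cor}). From an integer polynomial $Q$ we construct five Boolean gates and a rate $\nu$. If $Q$ has an integer zero, then $\nu$ is above the threshold. Otherwise $\nu$ is exactly the threshold and reliable computation is impossible. The gates have large arity and $\nu$ is close to $\frac12$. It follows that no algorithm produces exact algebraic answers like those of~\cite{hw,es,ep,ung} for all libraries.

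Several ideas come from earlier work. Impossibility proofs by potential functions are due to Unger~\cite{ung}, and use the depth argument of~\cite{pip}. Shutty, Wootters and Hayden~\cite{swh} showed that amplification yields reliable computation when random mixtures of circuits are allowed. We use their idea and then remove the mixtures. The joint spectral radius shows a similar contrast between approximation and exact comparison~\cite{bt}, and our potentials play the role of the norms of Rota and Strang~\cite{rs}. Testing a Diophantine equation on a thin set of extremal points, with a penalty away from that set, is the strategy of Hatami and Norine~\cite{hn} for graph densities. For undecidability results about noisy quantum systems see~\cite{wcp,dm}. We know of no earlier proof of our results.

Section~\ref{sec:overview} fixes the model. The two problems are treated in Sections~\ref{sec:thr} and~\ref{sec:univ}, and open questions are collected in Section~\ref{sec:outlook}.

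\section{An overview of $\UCL$ over a library}\label{sec:overview}

The truth values are $1$ (true) and $-1$ (false). A \emph{gate} is a map $g:\{\pm1\}^k\to\{\pm1\}$. We identify every real function on $\{\pm1\}^k$ with its multilinear extension, so that
$$g(b)=\sum_{x\in\{\pm1\}^k}\pi_b(x)g(x),\qquad \pi_b(x)=\prod_j\frac{1+b_jx_j}{2}\qquad(b\in[-1,1]^k).$$
For example, negation is $-x$ and ternary majority $\maj$ is $(x+y+z-xyz)/2$. A \emph{library} $\B$ is a finite set of gates, given by truth tables.

A \emph{formula} over $\B$ is built from variables and the constants $\pm1$ using the gates of $\B$ as unreliable connectives. Variables and constants are exact. Each occurrence of a gate, independently of the others, gives the correct output with probability $\nu\in(\frac12,1)$ and the opposite output otherwise. Throughout,
$$\theta=2\nu-1.$$
The \emph{bias} of a formula $\psi$ is the polynomial $b_\psi$ defined by
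$$b_x=x,\qquad b_{\pm1}=\pm1,\qquad b_{g(\psi_1,\dots,\psi_k)}=\theta\,g(b_{\psi_1},\dots,b_{\psi_k}).$$
Under a valuation $v$, the output of $\psi$ is true with probability $(1+b_\psi(v))/2$. This probability is the polynomial $P^v_\psi$ of~\cite{rsms}.

The pair $(\B,\nu)$ is \emph{universal} if there is $\mu>\frac12$ such that each Boolean function $f$, in any number of variables, has a formula $\psi$ with
$$f(v)\,b_\psi(v)\ge 2\mu-1\quad\text{for all }v.$$
In the terms of $\UCL$, the equivalence of $\psi$ with an ideal formula for $f$ is satisfied at success rate $\mu$ by every valuation. The pair is \emph{weakly universal} if there is $\delta>0$ such that each $f$ has a formula $\psi$ with $b_\psi(v)-b_\psi(v')\ge\delta$ whenever $f(v)=1$ and $f(v')=-1$. Universality implies weak universality. A library of monotone gates has neither property, since all its biases are monotone.

We attach two numbers to each formula. Its \emph{center} is $\beta(\psi)=b_\psi(0,\dots,0)$. Its \emph{gain} $\Gamma(\psi)$ is $1$ for a variable and $0$ for a constant, and
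$$\Gamma(g(\psi_1,\dots,\psi_k))=\theta\sum_i\big|\partial_ig(\beta(\psi_1),\dots,\beta(\psi_k))\big|\,\Gamma(\psi_i).$$
If every occurrence of a variable is given its own name, then $\Gamma(\psi)$ is the $\ell_1$ norm of the gradient of $b_\psi$ at the origin. We say that $\theta$ is \emph{amplifying} for $\B$ if the gains of the formulas are unbounded. One formula with $\beta=0$ and $\Gamma>1$ suffices for this, since substituting it repeatedly for its own variables gives the gains $\Gamma^j$.

\section{Threshold approximation problem}\label{sec:thr}

In this section $\B$ contains a non-monotone gate. Let $\theta_\B$ be the infimum of the amplifying $\theta\in(0,1)$, or $1$ if there is none, and put $\nu_\B=(1+\theta_\B)/2$. The \emph{threshold approximation problem} is to return, given $\B$ and an integer $M\ge3$, a rational number within $3/(2M)$ of $\nu_\B$. We will see that $\nu_\B$ is the threshold for weak universality.

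Let $h=1/M$ and call $h\ZZ\cap[-1,1]$ the \emph{grid}. The linear program $\mathrm{LP}_h(\theta)$ has as unknowns the grid values of a function $\bar u$ on $[-1,1]$ that is linear between consecutive grid points. It requires that $\bar u$ be concave and non-negative, that $\bar u(0)=1$, and that
\begin{equation}\label{eq:lp}
\theta\sum_i|\partial_ig(b)|\,\bar u(b_i)+h\le\bar u(\theta g(b))
\end{equation}
for all $g\in\B$ and all tuples $b$ of grid points. The algorithm is in Figure~\ref{alg}.

\begin{figure}[ht]
\hrule\vspace*{3mm}
Inputs: library $\B$ with a non-monotone gate and integer $M\ge3$.
\begin{enumerate}
\item Let $h:=1/M$ and $\hat\theta:=0$;
\item For $j=1,\dots,M-1$: if $\mathrm{LP}_h(jh)$ is feasible then $\hat\theta:=jh$;
\item Return $(1+\hat\theta)/2$.
\end{enumerate}
\hrule
\caption{Algorithm for the threshold approximation problem.}\label{alg}
\end{figure}

\paragraph{Soundness and completeness}\ \\[1mm]
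A \emph{mixture} is a finite convex combination of biases of formulas. Every constant in $[-1,1]$ is a mixture. Since gates are multilinear, substituting mixtures for the variable occurrences of a formula gives a mixture. So mixtures are closed under composition. Fixing all arguments but one of a non-monotone gate in a suitable way gives the bias $-\theta x$. Hence both $\theta x$ and $-\theta x$ are mixtures.

\begin{lemma}\label{lem:amp}
The following are equivalent: (a)~$\theta$ is amplifying; (b)~some formula has $\theta\Gamma>2$; (c)~some mixture $F(x)$ has $F(0)=0$ and $F'(0)>1$. In particular, the amplifying values of $\theta$ form an open set.
\end{lemma}
\begin{proof}
Clearly (a) implies (b). Given (b), replace each variable occurrence by $\pm\theta x$ according to the sign of its partial derivative at the origin. This gives a mixture $F_0$ with $F_0'(0)=\theta\Gamma>2$, and $F=(F_0-F_0(0))/2$ satisfies (c). Given (c), the iterates of $F$ are mixtures with unbounded derivatives at $0$. These derivatives are bounded by the supremum of the gains, so (a) holds. Condition (b) is open in $\theta$.
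\end{proof}

The next proof uses two published results.
\begin{itemize}
\item (Mendelson and Vershynin~\cite[Theorem 1]{mv}.) There are absolute constants $c,C>0$ with the following property. Let $\Omega$ be finite with the uniform measure, $\mathcal F\subseteq[-1,1]^\Omega$ and $0<t<1$. Then $\mathcal F$ is covered by at most $(2/t)^{Cd}$ balls of radius $t$ in $L_2(\Omega)$, where $d$ is the largest size of a $ct$-shattered subset of $\Omega$. Here $S$ is \emph{$\gamma$-shattered} if there is $\lambda:S\to\mathbb R$ such that every $f:S\to\{\pm1\}$ has some $b\in\mathcal F$ with $f\cdot(b-\lambda)\ge\gamma$ on $S$.
\item (Gunderson, R\"odl and Sidorenko~\cite{grs}; see also~\cite[Theorem 2.3]{poly}.) For all $m$ and $\gamma>0$, and all large $n$, each subset of $\{\pm1\}^n$ of density at least $\gamma$ contains a combinatorial subspace of dimension $m$. This is the image of $\{\pm1\}^m$ under an injective map each of whose coordinates is a constant or one of the $m$ variables.
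\end{itemize}

\begin{lemma}\label{lem:pos}
If $\theta$ is amplifying, then $(\B,\nu)$ is weakly universal. If in addition $\B$ contains $\neg$ and $\maj$, then $(\B,\nu)$ is universal.
\end{lemma}
\begin{proof}
(1) \emph{Mixtures}, following~\cite{swh}. Take $F$ as in Lemma~\ref{lem:amp}(c). For small $t>0$ the mixture $H=(1-t)x+tF$ is increasing on $[-1,1]$, with $H(0)=0$ and $H'(0)>1$. Let $b_+$ be its least positive fixed point and $b_-$ its greatest negative one. Its iterates converge to $b_+$ on $(0,b_+]$ and to $b_-$ on $[b_-,0)$. Put $\delta=\min(b_+,-b_-)/2$.

Call $f$ \emph{attainable} if mixtures approximate, arbitrarily well, the function equal to $b_+$ where $f=1$ and to $b_-$ where $f=-1$. By iterating $H$, it suffices to find a mixture that has the sign of $f$ and absolute value at most $2\delta$ at every valuation. Thus variables are attainable. If $X$ and $Y$ are good approximations for $f_1$ and $f_2$, then for small $\kappa>0$
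$$\kappa\Big(\frac{3b_++b_-}{4}-\frac{X+Y}{2}\Big)$$
is such a mixture for $f_1$ NAND $f_2$. So every $f$ is attainable, and has a mixture $X$ with $fX\ge\delta$ at all valuations.

(2) \emph{Removing the mixtures.} Let $\Omega=\{\pm1\}^n$ and let $\mathcal F$ consist of the restrictions to $\Omega$ of the biases of formulas in $n$ variables. By (1) and averaging, each $f\in\{\pm1\}^\Omega$ has inner product at least $\delta$ with some member of $\mathcal F$. Cover $\mathcal F$ by balls of radius $\delta/2$, whose centers we may truncate to lie in $[-1,1]^\Omega$. Each $f$ has inner product at least $\delta/2$ with some center. By Hoeffding's inequality, one center serves at most a fraction $\exp(-\delta^2|\Omega|/8)$ of the functions $f$. So at least $\exp(\delta^2|\Omega|/8)$ balls are needed.

By~\cite{mv}, there is $\gamma\in(0,1)$, depending only on $\delta$, such that some set of density at least $\gamma$ is $\gamma$-shattered. Its level function $\lambda$ takes values in $[-1,1]$. On a subset of density at least $\gamma^2/3$ in $\Omega$, it is therefore within $\gamma/2$ of a constant $\lambda_0$. Given $m$, take $n$ so large that this subset contains a combinatorial subspace of dimension $m$. After substituting constants and identifying variables, every $f$ on $\{\pm1\}^m$ has a formula $\psi_f$ with
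$$f\cdot(b_{\psi_f}-\lambda_0)\ge\gamma/2 .$$
Since $\gamma$ does not depend on $m$, the pair is weakly universal.

(3) \emph{Centering.} Let $\chi$ be the constant $1$ followed by $j$ unreliable negations, so that $|b_\chi|=\theta^j$. The formula $\maj(\maj(\psi_f,1,-1),\neg\psi_{-f},\chi)$ has bias within $\theta^j$ of $\theta^2(b_{\psi_f}-b_{\psi_{-f}})/2$. For large $j$, its product with $f$ is at least $\theta^2\gamma/4$.
\end{proof}

We now turn to impossibility. A \emph{barrier} for $\theta$ is a pair of continuous functions $u,u_*$ on $[-1,1]$ such that $u\ge0$, $0<u_*\le u$ on $[-\theta,\theta]$, $u_*<u$ on a dense subset of $[-\theta,\theta]$, and
\begin{equation}\label{eq:barrier}
\theta\sum_i|\partial_ig(b)|\,u(b_i)\le u_*(\theta g(b))\qquad\text{for all }g\in\B\text{ and all }b\in[-1,1]^k,
\end{equation}
where $k$ is the arity of $g$.

\begin{lemma}\label{lem:neg}
If there is a barrier for $\theta$, then $\theta$ is not amplifying and $(\B,\nu)$ is not weakly universal.
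\end{lemma}
\begin{proof}
Induction on $\psi$ gives $\Gamma(\psi)u(0)\le u(\beta(\psi))$, so the gains are bounded.

On $[-\theta,\theta]$ consider the metrics
$$d(z,z')=\Big|\int_z^{z'}\frac{dt}{u(t)}\Big|,\qquad d_*(z,z')=\Big|\int_z^{z'}\frac{dt}{u_*(t)}\Big|.$$
Fix $\delta>0$ and put $\gamma=\delta/\max u$. We have $d_*>d$ on distinct points. By compactness there is $\kappa>0$ such that $d_*\ge d+\kappa$ whenever $d\ge\gamma$.

Suppose that $\psi$ computes the parity of $m\ge2$ variables with gap $\delta$. Fix a variable $x$ and two valuations that differ only at $x$. Each subformula has a pair of biases, and the pair at the root has $d\ge\gamma$.

Consider an occurrence of a gate that does not have $x$ itself as an argument. The two biases of each argument are equal or both lie in $[-\theta,\theta]$. Let $L$ be the largest $d$-distance among these pairs. Move each argument from its first bias to its second in unit time, at constant speed in the metric $d$. By \eqref{eq:barrier}, the output $z$ satisfies $|z'|\le Lu_*(z)$. Hence the output pair has $d_*\le L$. If the output pair has $d\ge\gamma$, then some argument has $d$-distance larger by at least $\kappa$.

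Starting at the root, this step can be repeated at most $d(-\theta,\theta)/\kappa$ times. So $x$ occurs in $\psi$ at a depth bounded independently of $m$. This holds for all $m$ variables, which is impossible for large $m$ because the arities are bounded.
\end{proof}

\begin{lemma}\label{lem:lp}
(a) If $\mathrm{LP}_h(\theta)$ is feasible, then there is a barrier for $\theta$.\\
(b) If $\theta'\in(0,1)$ is not amplifying and $0<\theta\le(1-2h)\theta'$, then $\mathrm{LP}_h(\theta)$ is feasible.
\end{lemma}
\begin{proof}
A non-negative concave function with value $1$ at $0$ lies between $1-|z|$ and $2$.

(a) Let one coordinate $b_i$ vary between consecutive grid points, with the others fixed. The right side of \eqref{eq:lp} is concave in $b_i$. On the left side, the $i$th term is linear and the others are convex. So \eqref{eq:lp} extends from the grid to the whole cube. Take $u=\bar u$ and $u_*=(1-h/2)\bar u$.

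(b) Work at $\theta'$. Let $u(z)$ be the supremum of $\mathbb E\,\Gamma(\psi)$ over finitely supported random formulas $\psi$ with $\mathbb E\,\beta(\psi)=z$. This function is finite, non-negative and concave on $[-1,1]$, and $u(0)\ge1$. Apply a gate $g$ to independent random formulas. Since $g$ is multilinear and $\partial_ig$ does not depend on the $i$th argument, we obtain
$$\theta'\sum_i|\partial_ig(b)|\,u(b_i)\le u(\theta'g(b)).$$
Rescale so that $u(0)=1$, and let $\bar u$ interpolate $u$ on the grid.

Put $s=\theta/\theta'\le1-2h$ and $y=\theta'g(b)$. A grid point $z$ within $h$ of $sy$ can be written as $sy+(1-s)y'$ with $|y'|\le\frac12$. Hence $u(z)\ge su(y)+(1-s)/2\ge su(y)+h$. The same lower bound holds for $\bar u(sy)$, and \eqref{eq:lp} follows.
\end{proof}

\begin{theorem}\label{th:threshold}
Let $\B$ contain a non-monotone gate and let $\frac12<\nu<1$.
\begin{enumerate}
\item $\nu>\nu_\B$ if and only if $\theta$ is amplifying.
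\item If $\nu>\nu_\B$, then $(\B,\nu)$ is weakly universal, and it is universal if $\B$ contains $\neg$ and $\maj$.
\item If $\nu<\nu_\B$, then $(\B,\nu)$ is not weakly universal.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\theta'$ is not amplifying, then each $\theta<\theta'$ has a barrier, by Lemma~\ref{lem:lp} with $h$ small. By Lemma~\ref{lem:neg}, the amplifying set is therefore closed upwards in $(0,1)$. It is open by Lemma~\ref{lem:amp}, so it equals $(\theta_\B,1)$. This proves 1, and 2 follows from Lemma~\ref{lem:pos}. For 3, choose $\theta'\in(\theta,\theta_\B)$ and apply Lemmas~\ref{lem:lp} and~\ref{lem:neg}.
\end{proof}

\paragraph{Complexity}

\begin{theorem}\label{th:alg}
The algorithm in Figure~\ref{alg} returns a number in $[\nu_\B-\frac3{2M},\nu_\B]$. Its running time is polynomial in the size of $\B$ and in $(2M+1)^k$, where $k$ is the maximum arity.
\end{theorem}
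\begin{proof}
A value of $\theta$ with a feasible program is not amplifying, so $\hat\theta\le\theta_\B$. By Lemma~\ref{lem:lp}(b), the program is feasible for every positive grid point below $(1-2h)\theta_\B$. Thus $\hat\theta\ge\theta_\B-3h$. Each of the $M-1$ programs has $2M+1$ unknowns and $O(|\B|(2M+1)^k)$ constraints, whose coefficients have $O(k\log M)$ bits.
\end{proof}

\paragraph{Application scenario}\ \\
Suppose that a manufacturer offers a library with a non-monotone gate at a rate $\nu\ne\nu_\B$. Running the algorithm with increasing $M$ eventually decides whether the offer is weakly universal. In either case there is a finite certificate: a formula with $\theta\Gamma>2$, or a piecewise linear barrier. The next section shows that the assumption $\nu\neq\nu_\B$ cannot be dropped.

\section{Universality problem}\label{sec:univ}

The \emph{universality problem} is the map that, given a library $\B$ and a rational $\nu\in(\frac12,1)$, returns $1$ if and only if $(\B,\nu)$ is universal.

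\begin{theorem}\label{th:main}
There is an algorithm that, given a non-constant $Q\in\ZZ[z_1,\dots,z_s]$, returns a library $\B$ of five gates, including $\neg$ and $\maj$, and a rational $\nu\in(\frac12,1)$ such that:
\begin{enumerate}
\item if $Q$ has a zero in $\ZZ^s$, then $\nu>\nu_\B$ and $(\B,\nu)$ is universal;
\item otherwise, $\nu=\nu_\B$ and $(\B,\nu)$ is not even weakly universal.
\end{enumerate}
\end{theorem}

The plan is to view a formula as the point $(\beta,\Gamma)$. Variables and constants lie on the parabola $\Gamma=1-\beta^2$. Two \emph{digit gates} move points along the parabola and generate a set of centers that encodes the integers. A \emph{test gate} can leave the region under the parabola exactly when $Q$ has a zero. The main difficulty is that a designer may connect anything, including exact constants, to any input of these gates.

Fix $Q$, of degree $d\ge1$. Let $n\ge16$ be a power of $2$, to be chosen later, and put
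$$N=n^2,\qquad\alpha=2^{-n},\qquad\theta=4/n.$$
Implied constants depend only on $Q$. We write $\Os(x)$ for a quantity of absolute value at most $n^{O(1)}x$.

\paragraph{Encoding the integers}\ \\[1mm]
For $j\in\{4,20\}$ let $\phi_j(x)=\alpha(x+j)$. For a word $w=j_1\cdots j_k$, possibly empty, let $\phi_w=\phi_{j_1}\circ\dots\circ\phi_{j_k}$. Thus $\phi_w(x)=\sum_ij_i\alpha^i+\alpha^kx$. Let $A_0$ be the union of the sets $\phi_w(\{-1,0,1\})$, and let $A$ be its closure. Then
$$A=\{-1,0,1\}\cup\phi_4(A)\cup\phi_{20}(A).$$
Since $2\alpha<1$, the compact set $A$ has measure zero.

\begin{lemma}\label{lem:triple}
If $x<x'<x''$ are in $A$ and $|x+x''-2x'|\le\alpha(x''-x)$, then $(x,x',x'')=(\phi_w(-1),\phi_w(0),\phi_w(1))$ for some word $w$.
\end{lemma}
\begin{proof}
As long as the three points lie in one set $\phi_j(A)$, apply $\phi_j^{-1}$. This preserves the hypothesis and multiplies $x''-x$ by $1/\alpha$, so the process stops. The points then lie in $\{-1\}$, $\{0\}$, $I=[3\alpha,5\alpha]$, $I'=[19\alpha,21\alpha]$ and $\{1\}$, and not all in the same one of these sets. Put $\xi=|x+x''-2x'|$.

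If $x=-1$ and $x''=1$, then $|x'|\le\alpha$, so $x'=0$, as required. If exactly one of these two equalities holds, then $\xi\ge1-42\alpha>2\alpha$, a contradiction. Otherwise the pattern is one of $(0,I,I)$, $(0,I,I')$, $(0,I',I')$, $(I,I,I')$, $(I,I',I')$. Each gives $\xi\ge\alpha>21\alpha^2\ge\alpha(x''-x)$, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:P}
From $Q$ and $n$ one can compute a polynomial $P$ in $6sn$ variables, of degree at most $2d$, with $P(0)=0$, whose coefficients lie in $2^{-O(n)}\ZZ\cap[-\alpha^2,\alpha^2]$, such that:
\begin{enumerate}
\item if $Q$ has an integer zero, then $P(y)>0$ for some $y\in A_0^{6sn}$;
\item otherwise, $P(y)\le\frac{\alpha^2}{16}\sum_l\dist(y_l,A)^2$ for all $y\in[-1,1]^{6sn}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Arrange the variables in triples $(y^-,y^0,y^+)_{i,b,\kappa}$, with $1\le i\le s$, $0\le b<n$ and $\kappa\in\{1,2\}$. Let $t=(y^+-y^-)/2$ for the first triple, and let
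$$X_i=\frac1{16}\sum_{b}2^b\,(y^0_{i,b,1}-y^0_{i,b,2}).$$
Let $R(y)$ be the vector whose entries are $y^+-y^0-t$ and $y^0-y^--t$ for every triple, and the polynomial $t^dQ(X/t)$. Write $|R|$ for its Euclidean norm. The function $\frac\alpha4|t|^d-|R|$ has Lipschitz constant $L=2^{O(n)}$ on the cube. Put
$$P=\alpha^e\Big(\frac{\alpha^2}{32}\,t^{2d}-|R|^2\Big),$$
where the integer $e$, computed from $Q$, is so large that the coefficients are at most $\alpha^2$ in absolute value and $\alpha^eL^2\le\alpha^2/16$.

Suppose that every triple has the form $(\phi_w(-1),\phi_w(0),\phi_w(1))$, with all the words of the same length $k$. Then $t=\alpha^k$ and the entries of $R$ that come from the triples vanish. The possible values of $(y^0_{i,b,1}-y^0_{i,b,2})/(16t)$ are the sums $\sum_{j<k}\epsilon_j2^{nj}$ with $\epsilon_j\in\{-1,0,1\}$. So $X/t$ is an integer vector. By binary expansion, every integer vector arises in this way for large $k$. This proves 1.

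Now assume that $Q$ has no integer zero. We claim that $|R|\ge\frac\alpha4|t|^d$ on $A^{6sn}$. As $|t|\le1$, we may assume that $t\ne0$ and that all the entries coming from the triples are at most $\frac\alpha4|t|$ in absolute value. Then Lemma~\ref{lem:triple} applies to each triple, read backwards if $t<0$. The spacing of each triple is a power of $\alpha$, and lies between $(1-\frac\alpha4)|t|$ and $(1+\frac\alpha4)|t|$. For the first triple it is $|t|$, so all spacings are $|t|$. Hence $X/t$ is an integer vector and $|t^dQ(X/t)|\ge|t|^d$. This proves the claim.

For general $y$, let $\eta$ be its Euclidean distance to $A^{6sn}$. By the claim, $\frac\alpha4|t|^d\le|R|+L\eta$. Squaring gives $\frac{\alpha^2}{32}t^{2d}-|R|^2\le L^2\eta^2$, which proves 2.
\end{proof}

\paragraph{From real functions to Boolean gates}\ \\[1mm]
We first design the gates as real-valued functions and then round them. For $r\in[-1,1]^N$ put
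$$\bar r=\frac1N\sum_jr_j,\qquad m=m(r)=\frac1N\sum_jr_j^2,\qquad U=\{r:m(r)\le\tfrac{63}{64}\}.$$

\begin{lemma}\label{lem:round}
There is an absolute constant $c_0>0$ such that the following holds for all large $N$ divisible by $4$. Let $f:\{\pm1\}^N\to[-\frac12,\frac12]$ have all its coefficients of degree at most $2$ in $2^{3-N}\ZZ$. Then there is a gate $g$ such that $g-f$ has no monomials of degree at most $2$, and all partial derivatives of $g-f$ of orders $0$ to $3$ are bounded by $2^{-c_0N}$ on $U$.
\end{lemma}
\begin{proof}
A partial derivative of order at most $3$ of a multilinear function is a signed average of values at points where at most three coordinates have been replaced by $\pm1$. So it suffices to bound $|g-f|$ on $U'=\{m\le\frac{127}{128}\}$. There $\sum_j(1-|r_j|)\ge N/256$, and hence $\max_x\pi_r(x)\le e^{-N/512}$.

Choose the values $g_0(x)\in\{\pm1\}$ independently, with means $f(x)$. For $r\in U'$, Hoeffding's inequality gives
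$$\Pr\big[\,|g_0(r)-f(r)|>e^{-N/2048}\,\big]\le2\exp(-e^{N/1024}/2).$$
The set $U'$ has a $2^{-N}$-net in the maximum norm with $2^{O(N^2)}$ points, and the partial derivatives of $g_0-f$ are bounded by $2$. So, with probability tending to $1$, we have $|g_0-f|\le2^{-\Omega(N)}$ throughout $U'$.

It remains to correct the coefficients of low degree. For a set $T$ of at most two coordinates, let $\tau_T(f)$ be the sum of $(1+f(x))/2$ over the $x$ that equal $1$ on $T$. In terms of the coefficients $\hat f$,
$$\tau_T(f)=2^{N-|T|-1}\Big(1+\sum_{T'\subseteq T}\hat f(T')\Big).$$
So these numbers determine the coefficients of degree at most $2$, and they are integers for $f$ as well as for every gate. With probability tending to $1$, all $|\tau_T(g_0)-\tau_T(f)|$ are at most $N2^{N/2}$.

A \emph{$T$-face} is a subcube whose free coordinates are $T$. Suppose that a gate equals $\pm\prod_{j\in T}x_j$ on a $T$-face. Negating the gate on that face changes $\tau_T$ by $\mp1$. It changes $\tau_{T'}$ by at most $1$ if $T'\supsetneq T$, and not at all if $T'\not\supseteq T$.

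Split the coordinates into blocks of four, and let $Y$ be the set of $x$ with product $1$ on every block. At least $2^{3N/4-2}$ disjoint $T$-faces meet $Y$. On each of them, $g_0$ shows either prescribed pattern with probability at least $2^{-8}$. With probability tending to $1$, for every $T$ and each sign, at least $2^{3N/4-11}$ of them show that pattern.

Fix $g_0$ with all these properties. By negations on faces that meet $Y$, correct first $\tau_\emptyset$, then the $\tau_T$ with $|T|=1$, and then those with $|T|=2$. This takes $O(N^32^{N/2})$ steps. Each step spoils at most four $T$-faces for each $T$, so suitable faces never run out. Call the result $g$.

The gates $g$ and $g_0$ differ only within Hamming distance $2$ of $Y$. That region is a union of at most $N^2$ sets, each defined by prescribing the product on every block. For $r\in U'$, each such set has $\pi_r$-measure at most
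$$\prod_{\text{blocks}}\frac{1+\prod_{j\in\text{block}}|r_j|}{2}\le\exp\Big(-\frac18\sum_j(1-|r_j|)\Big)\le e^{-N/2048}.$$
Hence $|g-g_0|\le2N^2e^{-N/2048}$ on $U'$.
\end{proof}

Most of the gain of our gates will come from the multilinear function
$$S(r)=\frac1n\operatorname{Im}\prod_{j=1}^N\Big(1+\frac{\mathrm i\,r_j}{n}\Big).$$
It satisfies $|S|\le\sqrt e/n$, and its part of degree at most $2$ is $\bar r$. The next lemma says that it loses gain when its inputs are not centered at $0$.

\begin{lemma}\label{lem:S}
For $n\ge32$ and $r\in U$,
$$D_0(r):=1-S^2-\sum_j|\partial_jS|(1-r_j^2)\ge m/3.$$
\end{lemma}
\begin{proof}
Let $Z_j$ be the product with the $j$th factor omitted. Then $|Z_j|\le e^{m/2}\le2$, and
$$\partial_jS=\frac{\operatorname{Re}Z_j}{N},\qquad nS=\operatorname{Im}Z_j+\frac{r_j}{n}\operatorname{Re}Z_j.$$
Consequently $n^2S^2\le2(\operatorname{Im}Z_j)^2+8r_j^2/n^2$, and
$$|\operatorname{Re}Z_j|\le e^{m/2}-\frac{(\operatorname{Im}Z_j)^2}{4}\le e^{m/2}-\frac{n^2S^2}{8}+\frac{r_j^2}{n^2}.$$
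Multiply by $(1-r_j^2)/N$ and sum over $j$. Since $(1-m)e^{m/2}\le1-m/2$ and $(1-m)n^2/8\ge1$, the sum is at most $1-m/2-S^2+m/n^2$.
\end{proof}

\paragraph{The digit gates and the test gate}\ \\[1mm]
Fix a power of two $K\ge2d+2$. Each gate has $N$ \emph{supply inputs} $r_j$, and $K\ell$ \emph{data inputs} $p_i$ arranged in $\ell$ groups of size $K$. We write $l(i)$ for the group of $i$ and $y_l$ for the mean of the $p_i$ in group $l$. The point $p$ is \emph{diagonal} if $p_i=y_{l(i)}$ for all $i$. There are three specifications, each consisting of $\ell$, signs $\sigma_i$, an affine function $a(p)$, its restriction $\bar a(y)$ to the diagonal, and a polynomial $P(y)$.
\begin{itemize}
\item \emph{Digit gate} $j\in\{4,20\}$: $\ell=1$, all $\sigma_i=1$, $a=\alpha j+\frac\alpha K\sum_ip_i$, $\bar a=\phi_j$ and $P=0$.
\item \emph{Test gate}: $\ell=6sn$, half of the signs in each group are $1$ and half are $-1$, $a=\frac\alpha K\sum_i\sigma_ip_i$, $\bar a=0$, and $P$ is given by Lemma~\ref{lem:P}.
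\end{itemize}

\begin{lemma}\label{lem:gate}
For all large $n$ and each of the three specifications, there is a gate $g$ such that $G=\theta g$ has the following properties.
\begin{enumerate}
\item If $p$ is diagonal and $r=0$, then $G=\bar a(y)$ and
$$\sum_j|\partial_{r_j}G|+\sum_i|\partial_{p_i}G|(1-p_i^2)=1-\bar a(y)^2+P(y).$$
\item For all $(p,r)\in[-1,1]^{K\ell+N}$ and all $\delta_i\in[0,1-p_i^2]$, the quantity
$$D=1-G^2-\sum_j|\partial_{r_j}G|(1-r_j^2)-\sum_i|\partial_{p_i}G|(1-p_i^2-\delta_i)$$
satisfies
$$D\ge-P(y)+\alpha(G-\bar a(y))^2+\frac{\alpha}{2K}\sum_i\delta_i+\frac{\alpha^2}{K}\sum_i(p_i-y_{l(i)})^2.$$
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Polarization.} Order each group cyclically and let $i^+$ be the successor of $i$. Put
$$V=\frac1{2K}\sum_i(p_i-p_{i^+})^2,\qquad\Lambda=\frac1K\sum_i\delta_i,\qquad d_i=1-p_i^2-\delta_i.$$
Then $|p_i-y_{l(i)}|=O(\sqrt V)$, and $V$ and $\Lambda$ are $O(n)$.

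For a polynomial $F(y)$ of degree at most $K$, define a multilinear polynomial $F^\flat(p)$ as follows. In each monomial, replace $y_l^j$ by the average of the $K$ products of $j$ cyclically consecutive inputs of group $l$. By cyclic symmetry, $F^\flat(p)-F(y)$ and its gradient vanish on the diagonal. If the coefficients of $F$ are $\Os(\gamma)$, then Taylor's theorem gives
\begin{equation}\label{eq:pol}
F^\flat(p)=F(y)+\Os(\gamma)V,
\end{equation}
because $F$ has $n^{O(1)}$ monomials. We also have the exact identity
\begin{equation}\label{eq:sq}
\Big(\sum_ly_l^2\Big)^\flat=\frac1K\sum_ip_i^2-V.
\end{equation}

\emph{Construction.} Define
$$w=\Big(P-\bar a^2-\alpha\sum_l(1-y_l^2)\Big)^\flat,\qquad J=2a(1+w)+\sum_i\sigma_i(1-p_i^2)\,\partial_iw.$$
Let $\bar J(y)$ be the restriction of $J$ to the diagonal. It has degree at most $2d+1$. Put $c=-\bar J^{\,\flat}$. The coefficients of $a$, $w$, $J$ and $c$ are $\Os(\alpha)$ and lie in $2^{-O(n)}\ZZ$. Let
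$$q(r)=\frac1N\sum_{j=1}^{N/2}r_{2j-1}r_{2j},\qquad H(p,r)=S(r)+a(p)+w(p)\,\bar r+c(p)\,q(r).$$
Note that $\sum_j\partial_jq=\bar r$ and that $H$ is multilinear.

For large $n$ we have $|H|\le\theta/2$. For each $x\in\{\pm1\}^{K\ell}$, the coefficients of $H(x,\cdot)/\theta$ of degree at most $2$ lie in $2^{-O(n)}\ZZ\subseteq2^{3-N}\ZZ$. Let $g(x,\cdot)$ be the gate that Lemma~\ref{lem:round} gives for $H(x,\cdot)/\theta$. This defines $g$.

The difference $G-H$ has no monomials of degree at most $2$ in $r$. It is the $\pi_p$-average of the rounding errors, multiplied by $\theta$, and $2^{-c_0N}\le\alpha$. Therefore $E=G-S$ has the following property:
\begin{quote}
$(\dagger)$ for $r\in U$, every partial derivative of $E$ of order at most $3$ in $r$ and at most $1$ in $p$, including $E$ itself, is $\Os(\alpha)$.
\end{quote}
At $r=0$ we have
$$G=a,\qquad\partial_{r_j}G=(1+w)/N,\qquad\partial_{p_i}G=\sigma_i\alpha/K.$$
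Property 1 follows from the definition of $w$.

\emph{The main estimate.} We show that, for large $n$,
\begin{equation}\label{eq:key}
D\ge-P(y)+\frac\alpha2(V+\Lambda)+\frac m4.
\end{equation}
The right side is $m/4+\Os(\alpha)$. There are three cases.

(a) $m>\frac{63}{64}$. Write $b=(p,r)$. Bessel's inequality for the product measure $\pi_b$ gives $\sum_k(1-b_k^2)(\partial_kg)^2\le1$. By the Cauchy--Schwarz inequality,
$$\sum_k|\partial_kG|(1-b_k^2)\le\theta\sqrt{N/64+K\ell}=\tfrac12+o(1).$$
Since $G^2\le\theta^2$, we get $D\ge\frac12-o(1)$, and \eqref{eq:key} holds.

(b) $\sqrt\alpha\le m\le\frac{63}{64}$. By $(\dagger)$ and Lemma~\ref{lem:S}, $D\ge m/3-\Os(\alpha)$. This gives \eqref{eq:key}, since $m/12\ge\sqrt\alpha/12$ exceeds the terms of order $\Os(\alpha)$.

(c) $m<\sqrt\alpha$. Now every $r_j$ is $\Os(\alpha^{1/4})$. Hence
$$\partial_{r_j}G=1/N+\Os(\alpha^{1/4}),\qquad\partial_{p_i}G=\sigma_i\alpha/K+\Os(\alpha^{5/4}),$$
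and these derivatives have signs $1$ and $\sigma_i$ respectively. So $D\ge D_0(r)+\Phi(r)$, where, for fixed $p$ and $\delta$,
$$\Phi(r)=-2SE-E^2-\sum_j(1-r_j^2)\,\partial_{r_j}E-\sum_i\sigma_id_i\,\partial_{p_i}E.$$
By $(\dagger)$, the second derivatives of $\Phi$ are $\Os(\alpha)$ on the convex set $U$. Up to terms of degree at least $3$ in $r$, we have $S=\bar r$ and $E=a+w\bar r+cq$. Taylor's theorem gives
$$\Phi(r)=\Phi(0)-\bar r\,\Theta+\Os(\alpha)\,m,$$
with
$$\Phi(0)=-a^2-w-\frac\alpha K\sum_id_i,\qquad\Theta=2a(1+w)+c+\sum_i\sigma_id_i\,\partial_iw.$$

In each specification, $a-\bar a(y)=\Os(\alpha)\sqrt V$ and $a^2=\bar a(y)^2+\Os(\alpha^2)V$. Apply \eqref{eq:pol} to $P-\bar a^2$, whose coefficients are $O(\alpha^2)$, and use \eqref{eq:sq}. This gives
$$\Phi(0)=-P(y)+\alpha(V+\Lambda)+\Os(\alpha^2)V.$$
Next, $\Theta=J+c-\sum_i\sigma_i\delta_i\partial_iw$, and $J+c$ vanishes on the diagonal. So $\Theta=\Os(\alpha)(\sqrt V+\Lambda)$. Using $\bar r^2\le m$, we obtain
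$$|\bar r\,\Theta|\le\frac m{24}+6\Theta^2=\frac m{24}+\Os(\alpha^2)(V+\Lambda).$$
Together with $D_0\ge m/3$, these estimates give \eqref{eq:key}.

\emph{Conclusion.} We have $|G(p,r)-a(p)|\le\sum_j|r_j|\le N\sqrt m$. Hence, for large $n$,
$$\alpha(G-\bar a(y))^2+\frac{\alpha^2}K\sum_i(p_i-y_{l(i)})^2=\Os(\alpha)m+\Os(\alpha^2)V\le\frac m4+\frac\alpha2V.$$
So \eqref{eq:key} implies property 2.
\end{proof}

\paragraph{Soundness and completeness of the reduction}\ \\[1mm]
We can now prove Theorem~\ref{th:main}.

\begin{proof}
For given $n$ and $g$, the two properties in Lemma~\ref{lem:gate} are sentences of $\RCOF$, and so they are decidable~\cite{tar}. For $n=16,32,\dots$, examine all gates of the required arities until all three specifications are met for the same $n$. The lemma shows that this search stops. Return the three gates found, together with $\neg$ and $\maj$, and the rate $\nu=\frac12+\frac2n$.

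\emph{Suppose that $Q$ has an integer zero.} We claim that each $y\in A_0$ is the center of a formula with gain $1-y^2$. For $y=0$ take a variable, and for $y=\pm1$ take a constant. Given such a formula for $y$, connect copies of it to the data inputs of digit gate $j$, and connect variables to the supply inputs. By Lemma~\ref{lem:gate}(1), the result has center $\phi_j(y)$ and gain $1-\phi_j(y)^2$. This proves the claim.

By Lemma~\ref{lem:P}, there is $y\in A_0^{6sn}$ with $P(y)>0$. Connect the corresponding formulas to the groups of the test gate, and variables to its supply inputs. The result has center $0$ and gain $1+P(y)>1$. So $\theta$ is amplifying. By Theorem~\ref{th:threshold}, $\nu>\nu_\B$ and $(\B,\nu)$ is universal.

\emph{Suppose that $Q$ has no integer zero.} Define
$$\Delta(z)=\frac\alpha4\dist(z,A)^2,\qquad u(z)=1-z^2-\Delta(z),\qquad u_*(z)=1-z^2-2\Delta(z).$$
We show that $(u,u_*)$ is a barrier. Since $\pm1\in A$, we have $u\ge0$. On $[-\theta,\theta]$ we have $u_*\ge1-\theta^2-\alpha/2\ge3\theta$. Moreover $u_*<u$ outside the null set $A$. The left side of \eqref{eq:barrier} is at most $3\theta$ for $\neg$ and $\maj$, so \eqref{eq:barrier} holds for these two gates.

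For the other three gates, apply Lemma~\ref{lem:gate}(2) with $\delta_i=\Delta(p_i)$. Since $u(r_j)\le1-r_j^2$, it suffices to show that $D\ge2\Delta(G)$. Put $\eta^2=\sum_l\dist(y_l,A)^2$. From
$$\dist(y_{l(i)},A)^2\le2\dist(p_i,A)^2+2(p_i-y_{l(i)})^2$$
we obtain
$$D\ge-P(y)+\alpha(G-\bar a(y))^2+\frac{\alpha^2}{16}\eta^2.$$
On the other hand,
$$2\Delta(G)\le\alpha(G-\bar a(y))^2+\alpha\dist(\bar a(y),A)^2.$$
For a digit gate, $P=0$ and $\dist(\bar a(y),A)\le\alpha\eta$, because $\phi_j(A)\subseteq A$. For the test gate, $\bar a=0\in A$ and $P(y)\le\alpha^2\eta^2/16$ by Lemma~\ref{lem:P}. In both cases $D\ge2\Delta(G)$.

By Lemma~\ref{lem:neg}, $(\B,\nu)$ is not weakly universal and $\theta$ is not amplifying. Hence $\nu\le\nu_\B$. Finally, the test gate applied to variables has center $0$ and gain $1+P(0)=1$. At any $\theta'>\theta$ it has center $0$ and gain $\theta'/\theta>1$. Therefore $\nu=\nu_\B$.
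\end{proof}

\paragraph{Complexity}

\begin{corollary}\label{cor}
Consider libraries of five Boolean gates that contain $\neg$ and $\maj$, and rational rates $\nu\in(\frac12,1)$.
\begin{enumerate}
\item Universality and weak universality of $(\B,\nu)$ are undecidable.
\item The set of pairs with $\nu>\nu_\B$ is many-one complete among the recursively enumerable sets. It is undecidable whether $\nu=\nu_\B$.
\item No algorithm, given $\B$, returns a formula of $\RCOF$ that defines $\nu_\B$ or correctly reports that there is none.
\end{enumerate}
\end{corollary}
\begin{proof}
The set of integer polynomials with an integer zero is many-one complete among the recursively enumerable sets~\cite{mat}. Theorem~\ref{th:main} then gives 1 and the hardness claims in 2. The set in 2 is recursively enumerable by Theorem~\ref{th:threshold}(1) and Lemma~\ref{lem:amp}(b). An algorithm as in 3 would decide whether $\nu=\nu_\B$, by~\cite{tar}.
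\end{proof}

The use of unbounded arity is necessary for weak universality. For a fixed library, the rational rates other than $\nu_\B$ are classified by Theorems~\ref{th:threshold} and~\ref{th:alg}, and the one remaining answer can be stored. There are only finitely many libraries of bounded arity.

\paragraph{Application scenario}\ \\
Suppose that a design tool is to receive a library and a rate, and to answer whether reliable formulas exist for all functions. For a single formula, the corresponding verification can be carried out in $\RCOF$, as in~\cite{rsms}. By Corollary~\ref{cor}, the tool for libraries cannot be both correct and always terminating. By Section~\ref{sec:thr}, for libraries containing $\neg$ and $\maj$ it can always be correct and terminate at every rate other than the threshold.

\section{Outlook}\label{sec:outlook}

For formulas over a library with a non-monotone gate, we have shown that the threshold for weak universality exists and is a computable real number, while its exact comparison with a rational rate is undecidable.

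Several questions remain. Our hard instances have rates that tend to $\frac12$, and we do not know whether the problem is undecidable at some fixed rate. Theorem~\ref{th:threshold} does not say what happens at $\nu=\nu_\B$ for a general library. It also leaves open whether universality and weak universality have the same threshold when $\neg$ or $\maj$ is missing. Corollary~\ref{cor} excludes a uniform algebraic description of the thresholds, but does not exhibit a transcendental one. Finally, our barriers rely on the independence of the arguments of a gate, so circuits with fan-out need other methods.

\end{document}
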